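# On the maximal speed of anticipation waves in weakly asymmetric retinal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Souihel and Cessac proposed that amacrine inhibition can carry a wave of activity ahead of a moving object, and asked how anticipation depends on the asymmetry of the connectivity. We answer this question for such waves in the linear regime of their model, on an infinitely long retina with a tonically active rest state. Let $a,b$ be the two relaxation rates. Consider all inhibitory networks with no exponentially growing mode, range $r$, strength at most $g>ab$ and antisymmetric part at most $\alpha$. As $\alpha\to0$, the largest stimulus speed that they can outrun is asymptotic to
$$\frac{r}{a+b}\sqrt{\frac{2(g+ab)\,\alpha}{\pi}}.$$
The upper bound holds for every connectivity graph. It is approached by finely tuned ON/OFF networks with many cell types and no preferred direction, whose waves also solve the non linear model at low contrast. In stable symmetric networks, rectification alone cannot produce a wave ahead of the stimulus, whereas gain control can for suitable parameters.

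## 1 Introduction

The retina needs tens of milliseconds to respond to light, and a moving object travels far in that time. The retina itself compensates part of this delay. Gain control advances the peak of the response [2, 3], and so does feed-forward inhibition [4]. Some ganglion cells coupled by gap junctions even start firing before a bar enters their dendritic field [5].

Souihel and Cessac [1] suggested that the network of bipolar cells (BCells) and amacrine cells (ACells) could send a wave ahead of the object. Their analysis, continued in [6], expresses the linear response through the spectrum of the connectivity, but does not determine how fast a wave can travel. They left open the dependence of anticipation on the degree of asymmetry [1, §3.2.4], and their mathematical study stops where gain control is activated [1, §3.2.1]. We study anticipation as an early onset of activity, rather than as a shift of its peak, and ask: *with a given amount of asymmetry, how fast can an object move and still be outrun by a wave?*

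One might expect a speed proportional to the asymmetry, as for the bumps of attractor networks [7]. A bound of this kind does hold on a homogeneous lattice with one cell type. Our first contribution shows that, for weak asymmetry and general stable networks, the true law is a square root, and finds its exact constant.

The upper bound combines exponential weights [8] with the polynomial method for decay estimates, used in [9, 10] and, for non Hermitian band matrices, in [11, 12]. The new input is the geometry of the stability region. The main difficulty is to attain this bound, which sees only the spectrum, by a network whose antisymmetric part is small *in norm*. We do so by exploiting the sensitivity of large Jordan blocks [13]. Non reciprocal couplings are known to generate travelling states [14, 15], and signal velocities have been computed in particular oscillator chains [16]. We know of no earlier sharp bound over all connectivities of given asymmetry.

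Our second contribution concerns stable symmetric networks outside the linear regime. We prove that rectification alone never produces a wave that outruns the stimulus, and give an example in which gain control does. That adaptation can set activity in motion is known from cortical models with recurrent excitation [17]. Our example is purely inhibitory.

Section 2 describes the model, Section 3 states the results and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2 Material and methods

### 2.1 Bipolar and amacrine layers

The retina is a strip, infinite in the direction of motion. BCell $i$ has abscissa $x_i\in\mathbb R$, and the number of cells in an interval of unit length is bounded. Any finite width and any number of cell types are allowed.

As in [1], each BCell excites one ACell, and ACells inhibit BCells. Put $a=1/\tau_B$, $b=1/\tau_A$ and $\gamma=a+b$. Let $K_{ij}\ge0$ be the product of the two synaptic strengths on the path from BCell $j$ to BCell $i$. In [1], $K=w^+w^-\mathcal W$.

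The BCell voltage, measured from rest, is $V=D+P$, where $D$ is the stimulus drive and $P$ the post-synaptic potential. With $U$ the rescaled ACell voltage and $A$ the activity, the model reads
$$\dot P=-aP-KU,\qquad \dot U=-bU+R-V_0,\qquad \tau_a\dot A=-A+[V_0+V]_+,\tag{1}$$
where $R_i=[V_0+V_i]_+\,\mathcal G(A_i)$. We use the piecewise linear gain of [1]: $\mathcal G(A)$ equals $1$ on $[0,\frac23]$, $2-\frac32A$ on $[\frac23,\frac43]$ and $0$ beyond. Voltages are in units where $h_B\tau_a=1$. The network starts at rest, with $P=U=0$ and $A=V_0$.

We assume that a tonic input holds each BCell at a level $V_0\in(0,\frac23)$ above threshold. This puts the rest state inside the linear domain $\Omega$ of [1]. Some such assumption is needed: if BCells are silent at rest, inhibition can only lower their voltage, and none becomes active before the stimulus arrives.

As long as all $|V_i|\le\min(V_0,\frac23-V_0)$, system (1) coincides with the *linear dynamics*
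$$\ddot P+\gamma\dot P=TP-KD,\qquad T=-ab-K.\tag{2}$$

### 2.2 Connectivity

Operator norms and spectra are taken on $\ell^2$. The map $s\mapsto z=s^2+\gamma s$ sends the right half-plane conformally onto the complement of
$$\mathcal P_\gamma=\{z:(\operatorname{Im}z)^2\le-\gamma^2\operatorname{Re}z\}.$$
We call $K$ *stable* if $\operatorname{spec}T\subset\mathcal P_\gamma$, that is, if (2) has no exponential growth. Marginal stability is allowed. Fix a range $r>0$, and let $\mathcal K(g,\alpha)$ be the class of stable networks with
$$K_{ij}\ge0,\qquad K_{ij}=0\ \text{ if }|x_i-x_j|>r,\qquad \|K\|\le g,\qquad \tfrac12\|K-K^{\mathsf T}\|\le\alpha .$$

### 2.3 Anticipation time

For $v>0$, a *$v$-stimulus* is a bounded continuous drive with $D_i(t)=0$ whenever $x_i>vt$. The anticipation time of cell $i$ at level $\varepsilon$ is
$$\Delta_i=x_i/v-\inf\{t:|V_i(t)|\ge\varepsilon\}.$$
The response *outruns* the stimulus if $\sup_i\Delta_i=\infty$ for some $\varepsilon>0$. Let $c_*(g,\alpha)$ be the supremum of the $v$ such that, under (2), some network of $\mathcal K(g,\alpha)$ outruns some $v$-stimulus. It is $0$ if there is no such $v$.

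An *ON/OFF network* has $m$ ON and $m$ OFF BCells at each site $nr$, $n\in\mathbb Z$, with a connectivity invariant under translation and reflection. A *moving bar* gives the drive $D_n$ to all ON cells of site $n$ and $-D_n$ to all OFF cells, where
$$D_n=\dot Y_n,\qquad Y_n(t)=\chi(t)\,h(nr-vt).$$
Here $h\in C^1$ has compact support in $(-\infty,0]$ and $\int h\neq0$. The onset $\chi\in C^1$ satisfies $\chi(0)=0$ and equals $1$ for large $t$. The time derivative mimics the zero-mean temporal receptive field of [1].

### 2.4 A conformal invariant

Call a closed set $E\subset\mathbb C$ with $E\cap\mathbb R=(-\infty,0]$ *admissible* if there is a conformal map $\varphi_E$ of $\mathbb C\setminus E$ onto the right half-plane, mapping $(0,\infty)$ increasingly onto itself, with $\varphi_E(z)\sim\sqrt z$ as $z\to+\infty$. Put
$$\beta(E)=\lim_{z\downarrow0}z/\varphi_E(z).$$
For $K\in\mathcal K(g,\alpha)$, the spectrum of $T$ lies in
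$$E_{\alpha,\gamma}=\mathcal P_\gamma\cap\{|\operatorname{Im}z|\le\alpha\}.$$

**Proposition 1.** *For $\alpha>0$, $E_{\alpha,\gamma}$ is admissible and $\beta(E_{\alpha,\gamma})=\gamma\,\mathcal V(\alpha/\gamma^2)$ for a positive function $\mathcal V$. This function is nondecreasing, $\mathcal V(x)/\sqrt x$ is nonincreasing, and*
$$\lim_{x\to0}\mathcal V(x)/\sqrt x=\sqrt{8/\pi},\qquad\lim_{x\to\infty}\mathcal V(x)=1 .$$

The proof is in Appendix A. We set $\mathcal V(0)=0$.

## 3 Results

### 3.1 The role of asymmetry

Throughout, put
$$\Lambda=g+ab,\qquad c_0=\tfrac r2\sqrt\Lambda\;\mathcal V(\alpha/\gamma^2).$$

**Theorem 1.** *Consider the linear dynamics (2), with $g>ab$.*

*(i) Let $0\le\alpha\le\Lambda/2$, $K\in\mathcal K(g,\alpha)$ and $v>c_0\big/\big(1-\frac76(\alpha/\Lambda)^{1/3}\big)$. There are $C,\theta>0$ such that, for every $v$-stimulus,*
$$|V_i(t)|\le C\|D\|_\infty\,e^{-\theta(x_i-vt)}\qquad\text{whenever }x_i>vt.\tag{3}$$

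*(ii) For each $\varepsilon\in(0,1)$ there is $\eta>0$, depending only on $\varepsilon$, with the following property. If $0<\alpha\le\eta(g-ab)$, there are an ON/OFF network in $\mathcal K(g,\alpha)$, a speed $c\ge(1-\varepsilon)c_0$ and a vector $B\in\mathbb R^m\setminus\{0\}$ such that every moving bar of speed $0<v<c$ evokes uniformly bounded voltages and, for $v<v_1<v_2<c$,*
$$\operatorname*{mean}_{v_1t\le nr\le v_2t}V_n^{\rm ON}(t)\ \longrightarrow\ \frac{B\int h}{2(c-v)}\qquad(t\to\infty).\tag{4}$$

In case (i), anticipation times are bounded. In case (ii), a plateau of activity fills the growing region between the bar and the point $ct$.

**Corollary.** *As $\alpha/(g-ab)\downarrow0$, we have $c_*(g,\alpha)/c_0\to1$, uniformly in $a,b$. In particular, for fixed $a,b$ and $g>ab$,*
$$c_*(g,\alpha)\sim\frac r{a+b}\sqrt{\frac{2(g+ab)\,\alpha}{\pi}}\qquad(\alpha\to0).\tag{5}$$
*For all $g\ge2ab$ and $0\le\alpha\le g$, the speed $c_*$ is within absolute constant factors of $r\sqrt g\,\min(1,\sqrt\alpha/\gamma)$.*

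Part (i) and the last assertion of the corollary are proved in Appendix B. We also show there that a translation invariant network with one cell per site satisfies (3) as soon as $v>r\alpha/\gamma$. Such networks therefore miss the square root law.

#### 3.1.1 Circuits that carry a wave

A *circuit* is a real $m\times m$ matrix $T_0$ together with a diagonal projection $\Pi$. The matrix describes the couplings within one site, and $\Pi$ selects the cell types with lateral connections. The asymmetry of the circuit is $\|\operatorname{Im}T_0\|$, where $\operatorname{Im}T_0=(T_0-T_0^*)/2i$.

The circuit is *acoustic for $\gamma$, with constant $\beta>0$*, if two conditions hold.

- **(A1)** For each $\lambda\ge0$, the spectrum of $T_0-\lambda\Pi$ lies in the interior of $\mathcal P_\gamma$, except for the eigenvalue $0$ when $\lambda=0$.
- **(A2)** Near $(z,\lambda)=(0,0)$, the resolvent $(z-T_0+\lambda\Pi)^{-1}$ equals $N(z)/(f(z)+\lambda)$ plus a holomorphic function. Here $N$ and $f$ are holomorphic, $N(0)\ne0$, and
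$$f(z)=(z/\beta)^2\big(1-2z/\ell+O(z^2)\big),\qquad0<\ell<\gamma^2.\tag{6}$$

With $z=s^2+\gamma s$, equation (6) gives the holomorphic square root
$$\beta\sqrt f=\gamma s-(\gamma^2/\ell-1)s^2+O(s^3).\tag{7}$$
This will yield the dispersion relation of a weakly damped sound wave.

**Proposition 2.** *Take an acoustic circuit with constant $\beta$ and asymmetry at most $\alpha$. Suppose that $\kappa:=m\max_{i,j}|(T_0)_{ij}|\le g-ab$. Then $\mathcal K(g,\alpha)$ contains an ON/OFF network with the response described in Theorem 1(ii), where*
$$c=\frac{r\beta}{2\gamma}\sqrt{\Lambda-\kappa}.$$

**Example.** Let $0<\alpha<\gamma^2/2$ and
$$T_0=\alpha\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad\Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Then $\det(z-T_0+\lambda\Pi)=z^2+\lambda(z+\alpha)$. For $\lambda>0$, real roots are negative and complex roots satisfy $|z|^2=-2\alpha\operatorname{Re}z$. The circuit is thus acoustic, with $f=z^2/(z+\alpha)$ and $\beta=\sqrt\alpha$. As $\alpha\to0$, four BCells per site already reach the fraction $\sqrt{\pi/8}\approx0.63$ of the optimal speed (5).

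#### 3.1.2 Optimal circuits

**Proposition 3.** *For all $\alpha,\gamma>0$ there are circuits, acoustic for $\gamma$ and of asymmetry at most $\alpha$, whose constants are arbitrarily close to $\gamma\mathcal V(\alpha/\gamma^2)$.*

Propositions 2 and 3 are proved in Appendices C and D.

**Proof of Theorem 1(ii).** It remains to bound $\kappa$ uniformly. If $(T_0,\Pi)$ is acoustic for $\gamma=1$ with constant $\beta$, then $(tT_0,\Pi)$ is acoustic for every $\gamma\ge\sqrt t$, with constant $\sqrt t\,\beta$.

By Proposition 1, choose $y_1<\dots<y_J$ with
$$\mathcal V(y_1)\ge(1-\varepsilon)\sqrt{8y_1/\pi},\qquad \mathcal V(y_J)\ge1-\varepsilon,\qquad y_j\ge(1-\varepsilon)y_{j+1}.$$
For each $j$, fix a circuit for $(\alpha,\gamma)=(y_j,1)$ with constant at least $(1-\varepsilon)\mathcal V(y_j)$.

If $\alpha/\gamma^2\ge y_1$, take the largest $y_j\le\alpha/\gamma^2$ and scale its circuit by $t=\gamma^2$. Otherwise scale the first circuit by $t=\alpha/y_1$. In both cases the asymmetry is at most $\alpha$ and the constant is at least $(1-\varepsilon)^2\gamma\mathcal V(\alpha/\gamma^2)$. Also $t\le\alpha/y_1$, so $\kappa\le C_\varepsilon\alpha$.

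With $\eta=\varepsilon/C_\varepsilon$, Proposition 2 gives $c\ge(1-\varepsilon)^3c_0$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

### 3.2 The role of rectification and gain control

**Theorem 2.** *Consider the non linear model (1).*

*(a) For each moving bar, the response in Theorem 1(ii) solves (1) for all times once $h$ is multiplied by a small enough contrast.*

*(b) Let $K$ and $v$ be as in Theorem 1(i), and apply any $v$-stimulus. If no cell is rectified or gain-controlled while $x_i>vt$, then $|V_i(t)|\le Ce^{-\theta(x_i-vt)}$ in that region, for some $C,\theta>0$.*

*(c) Let $K\in\mathcal K(g,0)$ and $v>0$, and apply any $v$-stimulus. The same bound holds provided only that $A_i(t)\le\frac23$ while $x_i>vt$. Rectification may occur anywhere.*

*(d) Suppose that $\tau_a\min(a,b)<2V_0-\frac23$. There is a symmetric network of range $r$, with exponentially stable linear dynamics, in which a localised flash triggers a front of positive speed. The flash is a $v$-stimulus for every $v>0$, and it is outrun when $v$ is small.*

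The proof is in Appendix E. By (c) and (d), a stable symmetric network can outrun a stimulus, but only by triggering gain control ahead of it. For the values $\tau_a=50$ ms and $\tau_B=300$ ms used in [1], the hypothesis of (d) holds when $V_0>5/12$.

## 4 Discussion

**Orders of magnitude.** Take from [1] the values $\tau_A=100$ ms, $\tau_B=300$ ms, $r=30\ \mu$m and $g=2w^2$ with $w=0.05\ \mathrm{ms}^{-1}$. With 1% asymmetry, $\alpha=g/100$, the example of Section 3.1.1 carries a wave at $0.56$ mm/s. A homogeneous lattice with one cell type cannot exceed $0.12$ mm/s.

**Direction selectivity.** The gap junction mechanism of [1, 5] favours one direction. In our networks all lateral connections are symmetric, and asymmetry occurs only between cell types at the same site. They anticipate equally well in both directions. By Theorem 1, a directional bias gains nothing at leading order.

**Biological plausibility.** Our networks are marginally stable. This is unavoidable in the linear regime: if $\operatorname{spec}T$ lies in the interior of $\mathcal P_\gamma$, so does the spectrum of the weighted operator of Appendix B for small $\theta$, and (3) holds for every $v$. The near-optimal circuits also need many cell types and fine tuning. They establish what the architecture allows, and we do not claim that the retina uses them.

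**Open questions.** When $\alpha$ is comparable to $g\ge2ab$, we know $c_*$ only up to constants. We have not treated the shift of the response peak, active ACell dynamics, or connections of unbounded range such as the random dendritic trees of [1].

## Appendix A. Conformal maps

We use the following consequence of Harnack's inequality.

**(H)** If $H$ is positive and harmonic on the right half-plane, then $H(x)/x$ is nonincreasing for $x>0$.

For admissible sets $E\subset E'$, apply (H) to $\operatorname{Re}\varphi_E\circ\varphi_{E'}^{-1}$. The ratio $\varphi_E/\varphi_{E'}$ is nonincreasing on $(0,\infty)$ with limit $1$. Hence $\varphi_E\ge\varphi_{E'}$ there, and $\beta(E)\le\beta(E')$.

Three cases are explicit.

- For the ray $(-\infty,0]$, $\varphi=\sqrt z$.
- For $\mathcal P_\gamma$, $\varphi=s(z)$ and $\beta=\gamma$.
- For the half-strip $S_\alpha=\{\operatorname{Re}z\le0,\ |\operatorname{Im}z|\le\alpha\}$, the Schwarz–Christoffel formula gives $z=2\int_0^\varphi\sqrt{u^2+2\alpha/\pi}\,du$, so $\beta=\sqrt{8\alpha/\pi}$.

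For $E_{\alpha,\gamma}$, take a Riemann map $\varphi$ that commutes with conjugation and increases on $(0,\infty)$. By (H), $\varphi/\sqrt z$ is nondecreasing and $\varphi/s$ is nonincreasing. Since $s\sim\sqrt z$, they have a common limit in $(0,\infty)$, which we normalise to $1$. So $E_{\alpha,\gamma}$ is admissible.

By Schwarz reflection, $\varphi$ extends conformally near $0$. It is real for real $s$ and imaginary for imaginary $s$, so it is odd in $s$. Therefore
$$\varphi(z)=(z/\beta)\big(1-z/\gamma^2+O(z^2)\big).\tag{8}$$

**Lemma A.** *Let $E$ be $\mathcal P_\gamma$, $S_\alpha$ or $E_{\alpha,\gamma}$. For $L>0$, let $E^L$ be the image of $E\cup\{\infty\}$ under $w\mapsto w/(1-w/L)$.*

1. *$E^L$ lies in the closed disc with diameter $[-L,0]$, and $E^L\setminus\{0\}\subset\operatorname{int}E$.*
2. *There is a conformal map $f$ from the complement of $E^L$ in the sphere onto the complement of a bounded real segment, with $f(z)=z+O(1)$ at infinity.*
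3. *The set $E^L\cup(-\infty,0]$ is admissible, with map $\sqrt f$. Its constant $\beta_L$ tends to $\beta(E)$ along a sequence $L\to\infty$.*
4. *If $E=E_{\alpha,\gamma}$, then $f$ extends holomorphically near $0$ and satisfies (6), with constant $\beta_L$ and $1/\ell=1/\gamma^2+1/L$.*

**Proof.** The Möbius map sends the left half-plane onto the disc. It sends $w\in E\setminus\{0\}$ to $(w-|w|^2/L)/d$, where $d=|1-w/L|^2>1$. This point satisfies the inequalities defining $E$ strictly, as does $-L$. This proves 1.

Put $H=\varphi_E^2$, $\mu(z)=z/(1+z/L)$ and
$$f=\frac1{\omega}\,\frac{H\circ\mu}{1-H\circ\mu/H(L)},\qquad\omega=\frac{H(L)^2}{L^2H'(L)}.$$
This maps the complement of $E^L$ onto that of $[-H(L)/\omega,0]$. Since $\mu(z)=L-L^2/(z+L)$, we get $f(z)=z+O(1)$. This proves 2.

Outside $E^L$, $f$ is negative exactly on $(-\infty,-L)$. This gives admissibility, with $\beta_L=\sqrt\omega\,\beta(E)$. As $H(L)\sim L$, the mean value theorem gives a sequence along which $H'(L)\to1$, and so $\omega\to1$. Finally, 4 follows from (8). ∎

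**Proof of Proposition 1.** We have $tE_{\alpha,\gamma}=E_{t\alpha,\sqrt t\gamma}$ and $\beta(tE)=\sqrt t\,\beta(E)$. This gives the stated form, with
$$\mathcal V(x)=\beta(E_{x,1})=\sqrt x\,\beta(E_{1,1/\sqrt x}).$$
Monotonicity of $\beta$ gives the two monotonicity statements. The limits follow from Lemma A and the inclusions
$$\mathcal P_1^L\cup(-\infty,0]\subset E_{x,1}\subset\mathcal P_1\quad(x\ge L),\qquad S_1^L\cup(-\infty,0]\subset E_{1,\gamma}\subset S_1\quad(\gamma^2\ge L).\qquad∎$$

## Appendix B. The speed limit

The spectrum of $T$ lies in the compact convex set $\Sigma=E_{\alpha,\gamma}\cap\{\operatorname{Re}z\ge-\Lambda\}$. Let $G$ be its Green function with pole at infinity, extended by $0$ on $\Sigma$. Up to a constant, $G$ is the logarithmic potential of a probability measure on $\Sigma$, so it increases strictly on $(0,\infty)$. The Bernstein–Walsh formula [18, §5.5] states that, outside $\Sigma$,
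$$G(z)=\sup_p\frac1{\deg p}\log\frac{|p(z)|}{\max_\Sigma|p|},$$
where $p$ runs over nonconstant polynomials.

Let $X=\operatorname{diag}(x_i)$, and write $M_\theta=e^{\theta X}Me^{-\theta X}$ for an operator $M$.

**Step 1: $\operatorname{spec}T_\theta\subset\{G\le r\theta\}$ for $\theta>0$.** Suppose that $M$ has range $\rho$. For finitely supported unit vectors $u,u'$, the function $\zeta\mapsto\langle u',M_\zeta u\rangle$ is a finite exponential sum with exponents at most $\rho$. It is bounded by $\|M\|$ on the imaginary axis. The Phragmén–Lindelöf principle gives $\|M_\theta\|\le e^{\rho\theta}\|M\|$.

Apply this to $M=p(T)^j$, take $j$-th roots and let $j\to\infty$. For $z\in\operatorname{spec}T_\theta$ we get $|p(z)|\le e^{r\theta\deg p}\max_\Sigma|p|$, which proves the claim.

**Step 2: reduction to real $s$.** Put $H(s)=G(s^2+\gamma s)$. This function is continuous and subharmonic. It is harmonic outside its zero set
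$$\{x+iy:\ -\gamma\le x\le0,\quad |y(2x+\gamma)|\le\alpha,\quad y^2\le\Lambda+x^2+\gamma x\}.$$
The nonempty vertical sections of this set are intervals centred on the real axis.

Fix $y>0$, and let $s^*$ be the reflection of $s$ in the line $\operatorname{Im}s=y/2$. Above this line, $H(s)=0$ implies $H(s^*)=0$. So $H(s^*)-H(s)$ is subharmonic on $\{\operatorname{Im}s>y/2,\ H>0\}$, and vanishes on the boundary and at infinity. It is therefore nonpositive. With conjugation symmetry, this gives $H(x+iy)\ge H(x)$ for all real $x,y$.

**Step 3: decay ahead of the stimulus.** Suppose that
$$v>rx/H(x)\quad\text{for some }x>0,\tag{9}$$
and put $\theta=H(x)/r$, so that $x<\theta v$. The weighted form of (2) has the bounded generator $\left(\begin{smallmatrix}0&1\\T_\theta&-\gamma\end{smallmatrix}\right)$, with spectrum $\{s:s^2+\gamma s\in\operatorname{spec}T_\theta\}$. By Steps 1 and 2, this spectrum lies in $\operatorname{Re}s\le x$. The propagator is thus $O(e^{x't})$ for some $x'<\theta v$.

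The density of cells is bounded, so $\|e^{\theta X}D(t)\|\le C\|D\|_\infty e^{\theta vt}$. Duhamel's formula gives the same bound for $e^{\theta X}P(t)$, which implies (3).

**Step 4: evaluation.** If $\alpha=0$, then $G(z)=2\operatorname{arsinh}\sqrt{z/\Lambda}$ for $z>0$. Taking $x$ small, (9) holds for every $v>0$.

Let $\alpha>0$, and let $\varphi$ be the map of $E_{\alpha,\gamma}$. Apply (H) to $G\circ\varphi^{-1}$ and use $\varphi(L)\le\sqrt L$. This gives
$$G(z)\ge\varphi(z)\,G(L)/\sqrt L\qquad(0<z<L).$$
Letting $x\downarrow0$, we see that (9) holds whenever
$$v>r\,\mathcal V(\alpha/\gamma^2)\,\sqrt L/G(L).$$
The set $\Sigma$ lies in the ellipse $|z|+|z+\Lambda|\le\Lambda+2\alpha$. Comparing Green functions,
$$G(L)\ge2\operatorname{arsinh}\sqrt{L/\Lambda}-2\operatorname{arsinh}\sqrt{\alpha/\Lambda}.$$
Take $L=\Lambda u^2$ with $u=(\alpha/\Lambda)^{1/6}$. Then $G(L)\ge2u(1-\frac76u^2)$, which proves Theorem 1(i). ∎

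**The range $g\ge2ab$, $\alpha\le g$.** The choice $L=4\Lambda$ gives $G(L)\ge1$, so $c_*\le4c_0$. For the lower bound, apply Theorem 1(ii) with $\varepsilon=\frac12$ and asymmetry $\eta\alpha/2$, where we may assume $\eta\le1$. By Proposition 1, $\mathcal V(x)$ is comparable to $\min(1,\sqrt x)$. This completes the corollary.

**One cell type.** Here $T$ has a scalar symbol $T(k)$, and $T_\theta$ has symbol $T(k+i\theta)$. Bernstein's inequality gives $|\operatorname{Im}T'|\le r\alpha$. Where a root of $s^2+\gamma s=T(k)$ is imaginary, it is simple, and stability forces $\operatorname{Re}s'=0$. There $\operatorname{Im}T'=\gamma\operatorname{Im}s'$, so $|s'|\le r\alpha/\gamma$. By compactness, $\operatorname{Re}s(k+i\theta)\le\theta(r\alpha/\gamma+o(1))$ uniformly in $k$ as $\theta\to0$. The argument of Step 3 then gives (3) for $v>r\alpha/\gamma$.

## Appendix C. Response of an ON/OFF network

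We prove Proposition 2. Write $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Some vector of signs lies outside the kernel of $N(0)$. After conjugating $T_0$ by a diagonal sign matrix, we may assume that $N(0)\mathbf 1\ne0$.

**The network.** Put $\Lambda_0=\Lambda-\kappa\ge2ab$ and $\lambda(k)=\Lambda_0\sin^2(kr/2)$. Let $K^0$ be the nearest neighbours operator with symbol $-ab+\lambda(k)\Pi$. Its entrywise absolute value $|K^0|$ has symbol $\Lambda_0\cos^2(kr/2)-ab$ on the range of $\Pi$, and $ab$ on the kernel. Define
$$K^-=K^0-T_0,\qquad K^+=|K^0|+\frac\kappa m\mathbf 1\mathbf 1^{\mathsf T},\qquad K=\frac12\begin{pmatrix}K^++K^-&K^+-K^-\\K^+-K^-&K^++K^-\end{pmatrix}.$$
The matrices $T_0$ and $\mathbf 1\mathbf 1^{\mathsf T}$ act within each site, and the blocks of $K$ refer to ON and OFF cells.

Since $|K^-|\le K^+$ entrywise, $K$ is nonnegative. It is orthogonally equivalent to $K^+\oplus K^-$. Both summands have norm at most $\Lambda_0-ab+\kappa=g$. The first is symmetric with spectrum in $[-ab,\infty)$, hence stable. The second is stable by (A1) and has asymmetry at most $\alpha$. So $K\in\mathcal K(g,\alpha)$.

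**The propagator.** A moving bar excites only the summand $K^-$. Write $\hat P(k)=\sum_nP_ne^{-iknr}$ for the ON cells. The Laplace transform of (2) gives
$$\hat P(k,t)=\int_0^tM(k,t-u)\,\hat Y(k,u)\,du,$$
where $M(k,t)$ is the sum of the residues in $s$ of
$$e^{st}s(z+ab)\big(z-T_0+\lambda(k)\Pi\big)^{-1}\mathbf 1,\qquad z=s^2+\gamma s.$$
By (A1), for $|k|\le\pi/r$ all poles have $\operatorname{Re}s<0$, except $s=0$ at $k=0$. Near that point, (A2) and (7) give two poles
$$s_\pm(k)=\pm ick-dk^2+O(k^3),\qquad d>0.$$
Their residues are $b_\pm(k)e^{s_\pm(k)t}$, with $b_\pm$ holomorphic and
$$b_\pm(0)=B/2,\qquad B=ab(\beta/\gamma)^2N(0)\mathbf 1\neq0.$$
Multiply these two terms by a smooth cutoff equal to $1$ near $k=0$. The rest of $M$ is locally a contour integral in $\operatorname{Re}s\le-2\delta<0$. So it is $O(e^{-\delta t})$, together with its first two $k$-derivatives. In particular, $M$ is bounded.

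**Boundedness of the response.** After the factors $e^{\pm ickt}$ are removed, the two main terms have $L^1(dk)$ norm $O((1+t)^{-1/2})$. Their second derivatives have norm $O((1+t)^{1/2})$. The Fourier coefficients of $M$ therefore satisfy
$$|M_n(t)|\le C\sum_\pm\frac{\sqrt{1+t}}{1+t+(nr\pm ct)^2}+\frac{Ce^{-\delta t}}{1+n^2}.$$
The bar occupies a bounded number of sites and moves at speed $v\ne\pm c$. Hence $|P_n(t)|$ is bounded by a constant plus fixed multiples of two integrals of the form
$$\int_0^\infty\frac{\sqrt{1+u}}{1+u+(u-u_0)^2}\,du.$$
These are bounded uniformly in $u_0$, and it suffices to check this for $u_0\ge0$. Where $|u-u_0|\le(1+u_0)/2$, the quantities $1+u$ and $1+u_0$ are comparable, and the contribution is $O(1)$. Elsewhere $|u-u_0|\ge(1+u)/3$, and the integrand is $O((1+u)^{-3/2})$.

**The plateau.** For fixed $q$ and $u\in[0,1)$, we have $M(q/t,t(1-u))\to B\cos(cq(1-u))$. Also, $r\sum_nh(nr-y)$ is periodic in $y$ with mean $\int h$. Consequently
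$$\frac rt\hat P(q/t,t)\longrightarrow B\Big(\int h\Big)\int_0^1\cos\big(cq(1-u)\big)e^{-iqvu}\,du,$$
and the left side is uniformly bounded. The last integral is the Fourier transform of
$$\frac{1_{[v,c]}}{2(c-v)}+\frac{1_{[-c,v]}}{2(c+v)}.$$
So the bounded functions $\xi\mapsto P_{\lfloor\xi t/r\rfloor}(t)$ converge weak-\* to $B\int h$ times this profile. Testing against $1_{[v_1,v_2]}$, where the drive vanishes, gives (4). ∎

## Appendix D. Construction of optimal circuits

We want a circuit whose dispersion relation is close to $f(z)+\lambda=0$, with $f$ from Lemma A. A direct realisation of $f(z)-z$ by auxiliary cells gives no adequate control of the asymmetry. Instead, we make $f(z)-z$ one eigenvalue of an *almost constant* matrix function. Its small nonconstant part can then be realised by weak couplings.

### D.1 Moving one eigenvalue of a Jordan block

Let $J_n$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere.

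**Lemma D.** *Let $\rho<1$. For large $n$ there is a holomorphic matrix function $C_n(w)$ on $|w|<\rho$, real for real $w$, such that*
$$\det(\mu-C_n(w))=\mu^{n-1}(\mu-w),\qquad\sup_w\|C_n(w)-J_n\|=O(1/n).$$

**Proof.** We use the classical link between Toeplitz–Hessenberg determinants and derivatives of Faber polynomials. Put $w'=(n+1)w/n$ and
$$\Phi(u)=u(1-w'/u)^{1/(n+1)}.$$
On $|u|\ge(1+\rho)/2$, both $\Phi(u)-u$ and $\Phi'(u)-1$ are uniformly $O(1/n)$. By the contraction principle, $\Phi$ has an inverse
$$\Psi(\zeta)=\zeta+\sum_{j\ge0}c_j\zeta^{-j}$$
on a neighbourhood of $|\zeta|\ge1$. It is holomorphic in $w$ and satisfies $\Psi(\zeta)-\zeta=O(1/n)$.

Let $C_n$ be the Toeplitz matrix with symbol $\Psi$. It has ones on the subdiagonal and $c_j$ on the $j$-th superdiagonal. The bound on the symbol gives $\|C_n-J_n\|=O(1/n)$.

Let $d_l(\mu)$ be the characteristic polynomial of the $l\times l$ Toeplitz matrix with the same symbol, and put $d_0=1$. Expanding the determinant gives $d_l=\mu d_{l-1}-\sum_{j<l}c_jd_{l-1-j}$, that is,
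$$\sum_{l\ge0}d_l(\mu)\zeta^{-l-1}=\frac1{\Psi(\zeta)-\mu}.$$
Integrate over a large circle and substitute $\zeta=\Phi(u)$. Since $\Phi^{n+1}=u^n(u-w')$ is a polynomial,
$$d_n(\mu)=\frac1{2\pi i}\oint\frac{\Phi(u)^n\Phi'(u)}{u-\mu}\,du=\frac{(\Phi^{n+1})'(\mu)}{n+1}=\mu^{n-1}(\mu-w).\qquad∎$$

### D.2 Proof of Proposition 3

Let $E=E_{\alpha,\gamma}$. Take $f$ from Lemma A with $\beta_L$ close to $\beta(E)$. Let $Q$ be the complement of $\operatorname{int}E$ in the Riemann sphere.

**Step 1: a function with values in the strip.** By Lemma A, $q(z)=f(z)-z$ is holomorphic near the compact set $Q$, and $q(0)=0$. As $z$ approaches $E^L$ from outside, $\operatorname{Im}f\to0$, so $\limsup|\operatorname{Im}q|\le\alpha$. Since $q$ is real on $(0,\infty)$, the maximum principle gives $|\operatorname{Im}q|<\alpha$ outside $E^L$.

Thus $q$ maps a neighbourhood $\mathcal U$ of $Q$ into a compact subset of the strip $|\operatorname{Im}\zeta|<\alpha$. For $\sigma<1$ close enough to $1$, we can write $q=\psi\circ w$, where $w$ is holomorphic on $\mathcal U$, $\sup|w|<1$, and
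$$\psi(\zeta)=\alpha+\frac{2\alpha}\pi\log\frac{1+\sigma\zeta}{1-\sigma\zeta}.$$

**Step 2: an almost constant matrix function.** Put $W(z)=\psi(C_n(w(z)))$. Its eigenvalues are $q(z)$, once, and $\alpha$, repeated $n-1$ times. Since $\psi$ is holomorphic beyond the closed unit disc,
$$W(z)=\psi(J_n)+O(1/n)\quad\text{uniformly on }\mathcal U.$$
The matrix $\psi(J_n)$ is Toeplitz with symbol $\psi$. Hence
$$\|\operatorname{Im}\psi(J_n)\|\le\alpha':=\max_{|\zeta|=1}|\operatorname{Im}\psi(\zeta)|<\alpha,$$
where $\alpha'$ does not depend on $n$.

**Step 3: realisation by weak couplings.** Choose a convex polygon $\Gamma\subset\operatorname{int}E$, symmetric about the real axis, that encloses the complement of $\mathcal U$. Outside $\Gamma$,
$$W(z)=W(\infty)+\frac1{2\pi i}\oint_\Gamma\frac{W(\zeta)-W(\infty)}{z-\zeta}\,d\zeta.$$
Riemann sums invariant under conjugation give rational functions
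$$\widetilde W(z)=W(\infty)+\sum_j\frac{Z_j}{z-\zeta_j},\qquad\zeta_j\in\Gamma,\qquad\sum_j\|Z_j\|=O(1/n).$$
For fixed $n$, they converge to $W$ uniformly near $Q$ as the mesh tends to zero. By adding two real poles on $\Gamma$, with real residues that tend to zero with the mesh, we also arrange that $\widetilde W-W=O(z^2)$ at $0$.

Discard zero residues, put $\rho_j=\|Z_j\|^{1/2}$, and define
$$T_0=\begin{pmatrix}-W(\infty)&-Z_1/\rho_1&-Z_2/\rho_2&\cdots\\ \rho_1I&\zeta_1I&0&\cdots\\ \rho_2I&0&\zeta_2I&\\ \vdots&\vdots&&\ddots\end{pmatrix}.$$
Let $\Pi$ project on the first block. The off-diagonal part of $T_0$ has norm at most $(\sum_j\|Z_j\|)^{1/2}$. Therefore
$$\|\operatorname{Im}T_0\|\le\max\big(\alpha',\max_\Gamma|\operatorname{Im}\zeta|\big)+O(n^{-1/2}).$$
Fix $n$ so large that this is less than $\alpha$. A unitary change of basis within each pair of conjugate blocks makes $T_0$ real and leaves $\Pi$ unchanged.

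For $z\notin\Gamma$, eliminating the auxiliary blocks from $z-T_0+\lambda\Pi$ leaves the Schur complement $z+\lambda+\widetilde W(z)$. We now check (A1) and (A2) for a fine enough mesh.

**Step 4: condition (A2).** On a fixed disc around $0$, the eigenvalue $q(z)$ of $W(z)$ is simple and separated from $\alpha$. So $\widetilde W$ has a simple holomorphic eigenvalue $\tilde q$ there. It is real on the real axis, converges to $q$, and satisfies $\tilde q-q=O(z^2)$.

Hence $\tilde f=z+\tilde q$ satisfies (6), with constants tending to $\beta_L$ and $\ell$, and with a uniform remainder. The spectral projection of $\tilde q$ and the block inversion formula give (A2). The first block of $N(0)$ is this projection, so $N(0)\neq0$.

**Step 5: condition (A1).** At $z=0$, the matrix $\lambda+\widetilde W(0)=\lambda+W(0)$ is invertible for $\lambda>0$. For $z\ne0$ outside $\operatorname{int}\mathcal P_\gamma$, we must show that $z+\widetilde W(z)$ has no eigenvalue in $(-\infty,0]$. There are three regions.

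- *Small $z$.* Write $z=s^2+\gamma s$ with $\operatorname{Re}s\ge0$. Since $-\operatorname{Re}(s^2)=|s|^2-2(\operatorname{Re}s)^2$, equation (7) gives $\operatorname{Re}\sqrt{\tilde f}\ge\delta|s|^2>0$ on a neighbourhood independent of the mesh. So $\tilde f\notin(-\infty,0]$. The other eigenvalues are close to $\alpha$.
- *Large $z$.* The distance from $z$ to $(-\infty,0]$ tends to infinity, while $\widetilde W$ is uniformly bounded.
- *The remaining compact set.* The eigenvalues $f(z)$ and $z+\alpha$ of $z+W(z)$ avoid $(-\infty,0]$. This persists by uniform convergence.

The circuit is therefore acoustic, with constant as close as we wish to $\beta_L$, and hence to $\beta(E)$. ∎

## Appendix E. Non linear analysis

Solutions of (1) with bounded drive are bounded. Indeed, $R\ge0$ bounds $U$ from below. Since $K$ is nonnegative with bounded row sums, $P$ is bounded from above. This bounds $R$, and then all the variables.

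**Proof of Theorem 2(a).** The linear response is uniformly bounded and proportional to $h$. At small contrast it satisfies $|V_i|\le\min(V_0,\frac23-V_0)$ for all times, so it solves (1). ∎

**Proof of (b).** The potential $P$ solves (2) with $D$ replaced by $R-V_0-P$. This forcing is bounded and vanishes for $x_i>vt$. Theorem 1(i) applies. ∎

**Proof of (c).** We use a weighted Lyapunov function of Lur'e–Popov type [19]. Put $\mathcal N(P)=\max(P,-V_0)$. Then
$$\dot U=-bU+\mathcal N(P)+F,$$
where $F$ is bounded and vanishes for $x_i>vt$. For this given $F$, the system for $(P,U)$ is globally Lipschitz both in $\ell^\infty$ and in the weighted space. So $p=e^{\theta X}P$ and $u=e^{\theta X}U$ belong to $\ell^2$.

Split $K_\theta=S+Z$ into its symmetric and antisymmetric parts. Since $K$ is symmetric and nonnegative,
$$\|S-K\|\le g(\cosh r\theta-1),\qquad\|Z\|\le g\sinh r\theta.$$
Stability means that $K+ab$ is positive semidefinite. For small $\theta$, therefore,
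$$\mathcal E=\sum_ie^{2\theta x_i}\int_0^{P_i}\mathcal N+\tfrac12\langle u,(S+2ab)u\rangle\ \ge\ \tfrac{ab}4\|u\|^2.$$
Put $y=e^{\theta X}\mathcal N(P)-bu$. Differentiating, and using $P\mathcal N(P)\ge\mathcal N(P)^2$, we get
$$\dot{\mathcal E}\le-a\|y\|^2-b\langle u,(S+ab)u\rangle-\langle y,Zu\rangle+\langle e^{\theta X}F,(S+2ab)u\rangle.$$
Completing the square in $y$ gives
$$\dot{\mathcal E}\le C\theta^2\mathcal E+C_\theta\,e^{\theta vt}\sqrt{\mathcal E},$$
with $C$ independent of $\theta$. Choose $\theta$ so that $C\theta<v$. Gronwall's inequality gives $\|u\|=O(e^{\theta vt})$. The equation $\dot p=-ap-K_\theta u$ gives the same bound for $p$. ∎

**Proof of (d).** Place the cells at $x_i=ir/m$, $i\in\mathbb Z$, and put
$$K_{ij}=ab\,w\,\pi_{i-j},\qquad\pi_j=(m-|j|)_+/m^2.$$
The integer $m$ and the strength $w>0$ are chosen below. The Fejér kernel is nonnegative, so $K$ is positive semidefinite and (2) is exponentially stable.

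Extend the rest state to negative times. Write $e_a(t)=ae^{-at}1_{t\ge0}$ and $\phi=e_a*e_b*e_{1/\tau_a}$. The probability density $\phi$ is log-concave, hence unimodal. It satisfies $\phi(0)=0$ and $\phi\le\min(a,b)$. From (1),
$$A_i\ge V_0+e_{1/\tau_a}*D_i+w\sum_j\pi_{i-j}\,(V_0-\phi*R_j).\tag{10}$$

Let $I(A)=\int_0^A\mathcal G$, which lies in $[0,1]$. The equation for $A$ gives
$$R=A\,\mathcal G(A)+\tau_a\frac d{dt}I(A),\qquad A\,\mathcal G(A)\le\tfrac23.$$
Integration by parts then yields
$$\phi*R_j\le\rho:=\tfrac23+\tau_a\min(a,b)<2V_0 .$$
Call a cell *silent* when $A\ge\frac43$, so that $R=0$. Let $L$ exceed the mode of $\phi$. If cell $j$ is silent throughout $[t-L,t]$, the same computation gives
$$(\phi*R_j)(t)\le\epsilon_L:=\tfrac23\int_L^\infty\phi+\tau_a\phi(L).$$

Choose $m$ and $L$ so large that $\delta:=V_0-\rho\frac{m+1}{2m}-\epsilon_L>0$, and take $w\ge\frac4{3\delta}$. Since $\sum_{j\ge0}\pi_j=\frac{m+1}{2m}$, inequality (10) gives the following rule for nonnegative drives.

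(∗) *If the $m-1$ neighbours of $i$ on one side are silent throughout $[t-L,t]$, then $A_i(t)>\frac43$.*

Apply a nonnegative flash of finite duration to the block $-2m<i\le0$. By (10), a strong enough flash makes $A_i>\frac43$ on this block during $[L,2L]$. Each cell of the block has $m-1$ neighbours on one side within the block. By (∗), there can be no first later time at which one of these $A_i$ returns to $\frac43$. The block stays silent forever.

By (∗) and induction, cell $j\ge1$ is silent from time $(j+1)L$ on. Before that time its voltage must have exceeded $\frac43-V_0>\frac23$. At level $\frac23$, its anticipation time therefore satisfies
$$\Delta_j\ge\frac{jr}{mv}-(j+1)L,$$
which tends to infinity when $v<r/(mL)$. ∎
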